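\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newcommand{\subopt}{\mathsf{subopt}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\lmo}{\mathsf{lmo}}
\newcommand{\nuc}{\mathsf{nuc}}
\newcommand{\fw}{\texttt{FW}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

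\begin{document}

\title{Open-Loop Step-Sizes Are Instance-Optimal for the Frank-Wolfe Algorithm on Generic Low-Rank Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Open-loop step-sizes can make the Frank-Wolfe algorithm (\fw{}) faster than line-search, and several of them have been proposed as the default rule. These proposals rest on upper bounds. They leave open how fast \fw{} would be if its step-sizes were chosen in the best possible way for the instance at hand.

We answer this question for low-rank problems. Consider strongly convex quadratics over a nuclear norm ball in $\R^{m\times n}$ whose minimizer is a boundary point of rank $k\ge2$ with $k(k+3)/2<m+n$. On almost every such instance, \emph{every} sequence of step-sizes, even one computed with full knowledge of the instance, has error $\Omega(t^{-2})$ at \emph{every} iteration $t$, from every non-optimal starting point. The rule $\eta_t=\frac{\ell}{t+\ell}$ attains this bound for each $\ell>2$, so no step-size rule improves on it by more than an instance-dependent constant factor. The rule $\frac{2}{t+2}$, the log-adaptive rule, and line-search do not attain it. The same conclusions hold for matrix completion with almost all data, under an identifiability condition and a combinatorial condition on the observed entries.

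The technique also gives a planar projection problem on which no step-sizes beat $t^{-1-\epsilon}$. It further shows that the rate $t^{-1/(1-r)}$ under strong $(M,r)$-growth is optimal among all step-size rules, already in $\R^3$.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq.opt}\tag{OPT}
\min_{x\in\cC}f(x),
\end{equation}
in which $f$ is smooth and convex and $\cC$ is the convex hull of a compact set $\cA\subseteq\R^d$ of \emph{atoms}. The \emph{Frank-Wolfe algorithm} (\fw{}) \cite{FW56}, stated as Algorithm~\ref{alg.fw}, repeatedly moves toward an atom that minimizes the linearized objective. A leading application is the nuclear norm ball, where finding this atom takes a single pair of singular vectors \cite{Jaggi13}. Apart from ties, the step-size $\eta_t$ is the only freedom in the method. It can be chosen by line-search, by the short-step rule, or by an \emph{open-loop} rule, that is, a sequence fixed in advance \cite{DH78}.

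\begin{algorithm}[h]
\caption{Frank-Wolfe algorithm (\fw{})}\label{alg.fw}
\begin{algorithmic}
\State \textbf{Input:} $x^{(0)}\in\cC$.
\For{$t=0,1,2,\dots$}
\State pick $v^{(t)}\in\lmo(x^{(t)}):=\argmin_{a\in\cA}\langle\nabla f(x^{(t)}),a\rangle$ and $\eta_t\in[0,1]$
\State $x^{(t+1)}\gets(1-\eta_t)x^{(t)}+\eta_tv^{(t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

The choice matters. When the minimizer lies inside a proper face of a polytope, line-search is typically no faster than $t^{-1-\epsilon}$ \cite{CC68,Wolfe70}, whereas $\eta_t=\frac{\ell}{t+\ell}$ achieves $\cO(t^{-2})$ \cite{Bach21,WKP23,WPP25a}. Under growth properties, larger values of $\ell$ give still better rates \cite{WPP25a}. This led Wirth, Pe\~na, and Pokutta \cite{WPP25b} to look for an optimal default. They analyze the rules
\begin{equation}\label{eq.g}
\eta_t=\frac{g(t)}{t+g(t)}
\end{equation}
and recommend the \emph{log-adaptive} choice $g(t)=2+\log(t+1)$. They also observe acceleration in collaborative filtering and ask whether a growth property accounts for it \cite[Remark~5.1]{WPP25b}.

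To call a rule optimal, one needs a lower bound for its competitors. These include irregular sequences with occasional long steps, which are known to accelerate gradient descent \cite{AP25,Grimmer24}. The existing lower bounds for \fw{} are of three kinds. Oracle bounds \cite{GL26,Jaggi13,Lan13} cover all rules but expire once $t$ exceeds the dimension. The bounds in \cite{CC68,HDZ26,HRP26,Wolfe70} hold in fixed dimension but concern line-search and short-step. Finally, some bounds are expressed through the step-sizes themselves; see \cite[Proposition~2.9]{Braun22} and, closest to this paper, Harks \cite[Theorem~2]{Harks26}. Harks gives a problem on a square where, for every vanishing and non-summable schedule, some run has a distance to the solution that is not $o(t^{-1})$. His estimate bounds the worse of two consecutive iterates, so it does not limit how soon an accurate point can be found.

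The goal of this paper is a lower bound that holds on one fixed instance, for all step-sizes and at all iterations, and that applies to typical instances of a standard problem class. Table~\ref{table.results} lists the results.

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Step-sizes & Error at iteration $t$ & Reference\\
\midrule
Generic low rank, $k\ge2$ & every sequence & $\Omega(t^{-2})$ & Theorem~\ref{thm.main}(a)\\
 & $\frac{\ell}{t+\ell}$ with $\ell>2$ & $\Theta(t^{-2})$ & Theorem~\ref{thm.main}(b)\\
 & log-adaptive & $\Theta(t^{-2}\log^2t)$ & Theorem~\ref{thm.main}(b)\\
 & $\frac{2}{t+2}$ & $\Omega(t^{-2}\log t)$ & Theorem~\ref{thm.main}(c)\\
 & line-search, short-step & not $o(t^{-1})$ & Theorem~\ref{thm.main}(d)\\
\midrule
A projection problem in $\R^2$ & every sequence & $\Omega(t^{-1-\epsilon})$ & Corollary~\ref{cor.plane}\\
Strong $(M,r)$-growth in $\R^3$ & every sequence & $\Omega(t^{-\frac1{1-r}})$ & Theorem~\ref{thm.strong}\\
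\bottomrule
\end{tabular}
\caption{Rates on fixed instances. Each $\Omega$-bound holds for all large $t$, not only along a subsequence. Theorems~\ref{thm.generic} and~\ref{thm.completion} specify the generic low-rank instances.}\label{table.results}
\end{table}

\begin{enumerate}
\item \textbf{Instance optimality:} Suppose that the atoms form a smooth manifold and the minimizer is not an atom. Under two nondegeneracy conditions, we prove that reaching accuracy $\epsilon$ takes $\Omega(\epsilon^{-1/2})$ iterations, whatever the step-sizes. The conditions hold for almost every low-rank problem over a nuclear norm ball. This lower bound is the main result. To show that it is attained, we carry the $\cO(t^{-2})$ rate known for polytopes over to this setting.

\item \textbf{Barriers in dimensions two and three:} We obtain a version of the Canon--Cullum bound that no step-size rule evades. We also show that no rule improves the exponent $\frac1{1-r}$ of \cite{Pena23,WPP25a,WPP25b}.

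\item \textbf{Consequences for the default rule:} Nondegenerate problems with a rank-one solution have strong $(M,1)$-growth, and those with a solution of higher rank have no growth property with $r>0$. No open-loop rule has error $\cO(t^{-2})$ on the latter while converging superpolynomially on the former. The family \eqref{eq.g} realizes the best trade-off between the two.
\end{enumerate}

Section~\ref{sec.blueprint} fixes notation and describes the proof scheme. Section~\ref{sec.leak} derives the lower bound from one inequality, which we call the leak property. Section~\ref{sec.smooth} establishes this property and instance optimality for smooth atomic sets, and Section~\ref{sec.lowrank} verifies the hypotheses for low-rank problems. Section~\ref{sec.strong} treats strong growth.

\medskip
A small example shows why the classical hard instances cannot give such a bound. Let $\cA=\{(-1,0),(1,0),(0,1)\}$ and $f(a,b)=\frac12(a^2+(b+1)^2)$. Line-search zigzags on this triangle, yet the steps $\eta_0=1$ and $\eta_1=\frac12$ reach the minimizer from every starting point. The long step is harmless because the oracle answers with atoms of the optimal face, however far the iterate strays. On a curved set, straying tilts the answers out of that face. We show that this cost outweighs what a long step gains.

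\section{Framework and lower bound blueprint}\label{sec.blueprint}

\subsection{Preliminaries}

In all that follows, $f\colon\R^d\to\R$ is convex with $L$-Lipschitz gradient, $\|\cdot\|$ is the Euclidean norm, $D$ is the diameter of $\cC$, and $x^*$ solves \eqref{eq.opt}. A \emph{run} is any sequence produced by Algorithm~\ref{alg.fw}, with arbitrary step-sizes and arbitrary tie-breaking. For $x\in\cC$ and $v\in\lmo(x)$, put
\[
\subopt(x)=f(x)-f(x^*),\qquad \gap(x)=\langle\nabla f(x),x-v\rangle\ge\subopt(x).
\]
A subscript $t$ denotes evaluation at $x^{(t)}$. The Bregman divergence is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Line-search minimizes $f$ on the segment $[x^{(t)},v^{(t)}]$, and short-step takes $\eta_t=\min\{1,\gap_t/(L\|v^{(t)}-x^{(t)}\|^2)\}$. Every run satisfies
\begin{equation}\label{eq.identity}
\subopt_{t+1}=\subopt_t-\eta_t\gap_t+D_f(x^{(t+1)},x^{(t)}).
\end{equation}

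The \emph{height} of $x$ is
\[
\Lambda(x):=\langle\nabla f(x^*),x-x^*\rangle .
\]
This function is affine, it is nonnegative on $\cC$, and $\subopt(x)=\Lambda(x)+D_f(x,x^*)$. The \emph{optimal face} is $\cF=\{x\in\cC:\Lambda(x)=0\}$. It is the convex hull of $\cA^*:=\cA\cap\cF$. We write $\cV$ for the linear span of $\cF-x^*$.

Following \cite{Pena23,WPP25a}, \emph{strong} and \emph{weak $(M,r)$-growth} mean, respectively, that
\[
D_f(x',x)\le\tfrac{M\eta^2}{2}\gap(x)^r\qquad\text{and}\qquad D_f(x',x)\,\subopt(x)^{1-r}\le\tfrac{M\eta^2}{2}\gap(x)
\]
whenever $x\in\cC$, $v\in\lmo(x)$, $\eta\in[0,1]$, and $x'=(1-\eta)x+\eta v$. The strong property implies the weak one. Since $D_f(x',x)$ is convex in $v$, restricting the oracle to atoms does not change either property.

\subsection{Blueprint for lower bounds}

We look for a potential $P$ that is controlled by $\subopt$ and that no step of any length can reduce by much. It has the form
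\[
P=\text{an affine function}+\epsilon\cdot(\text{a distance})^\gamma,\qquad\gamma>1.
\]
The argument has three parts.
\begin{enumerate}
\item A step of size $\eta$ changes the distance term by a first-order loss plus a gain of order $\eta^\gamma$.
\item The first-order loss is repaid by the value of the affine function at the new atom. Only this part depends on the instance.
\item Hence only short steps reduce $P$, and they reduce it slowly.
\end{enumerate}
The next two lemmas supply the first and third parts.

\begin{lemma}[Overshoot bound]\label{lem.overshoot}
For $\gamma>1$, $x,v\in\R^d$, and $\eta\in[0,1]$,
\[
\|(1-\eta)x+\eta v\|^\gamma\ge\|x\|^\gamma-(\gamma+1)\,\eta\,\|x\|^{\gamma-1}(\|x\|+\|v\|)+(\eta\|v\|/2)^\gamma .
\]
\end{lemma}
\begin{proof}
Let $A=(1-\eta)\|x\|$ and $B=\eta\|v\|$. The left-hand side is at least $|A-B|^\gamma$, and we claim that
\[
|A-B|^\gamma\ge A^\gamma-(\gamma+1)A^{\gamma-1}B+(B/2)^\gamma .
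\]
If $B\ge2A$, then $|A-B|\ge B/2$ and $A^\gamma\le A^{\gamma-1}B$. If $B\le2A$, then $(B/2)^\gamma\le A^{\gamma-1}B$, and convexity gives $|A-B|^\gamma\ge A^\gamma-\gamma A^{\gamma-1}B$. This proves the claim. It remains to use $A^\gamma\ge(1-\gamma\eta)\|x\|^\gamma$ and $A\le\|x\|$.
\end{proof}

\begin{lemma}[Slow decay]\label{lem.decay}
Let $\alpha,K,P_0>0$ and $\theta\in\,]0,1]$. If $P_{t+1}\ge\max\{\theta P_t,\,P_t-KP_t^{1+\alpha}\}$ whenever $P_t>0$, then
\[
P_t\ge\big(P_0^{-\alpha}+\alpha K\theta^{-1-\alpha}\,t\big)^{-1/\alpha}\qquad\text{for all }t\in\N .
\]
\end{lemma}
\begin{proof}
All $P_t$ are positive by induction. If $P_{t+1}<P_t$, the mean value theorem gives
\[
P_{t+1}^{-\alpha}-P_t^{-\alpha}\le\alpha(P_t-P_{t+1})P_{t+1}^{-1-\alpha}\le\alpha K\theta^{-1-\alpha}.
\]
Otherwise the left-hand side is nonpositive. Now sum over $t$.
\end{proof}

\section{Leak setting}\label{sec.leak}

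Let $K>0$ and $q\ge1$. The \emph{$(K,q)$-leak property} holds if
\begin{equation}\label{eq.leak}
\|x-x^*\|^q\le K\big(\Lambda(x)+\Lambda(v)\big)\qquad\text{for all }x\in\cC,\ v\in\lmo(x).
\end{equation}
Thus, at a point close to the optimal face but far from $x^*$, the oracle must answer with an atom away from that face.

\begin{theorem}[Lower bound for all step-sizes]\label{thm.leak}
Suppose that $x^*\notin\cA$, that the $(K,q)$-leak property holds, and that $\|x-x^*\|^2\le K\subopt(x)$ on $\cC$. Then there is $c>0$, depending only on the instance, such that every run with $x^{(0)}\ne x^*$ satisfies
\[
\subopt_t\ge c\,\big(t+\|x^{(0)}-x^*\|^{-1-1/q}\big)^{-q}\qquad\text{for all }t\in\N .
\]
\end{theorem}
\begin{proof}
Define
\[
P(x):=\Lambda(x)+\epsilon\|x-x^*\|^{q+1},\qquad\epsilon:=\frac1{2(q+2)DK},\qquad c_0:=\epsilon\Big(\frac{\dist(x^*,\cA)}2\Big)^{q+1}>0 .
\]
On $\cC$, the function $P$ is nonnegative, vanishes only at $x^*$, and satisfies
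\begin{equation}\label{eq.Psub}
P(x)\le(1+\epsilon KD^{q-1})\,\subopt(x).
\end{equation}
Let $x\in\cC$, $v\in\lmo(x)$, $\eta\in[0,1]$, and $x'=(1-\eta)x+\eta v$. Apply Lemma~\ref{lem.overshoot} to $x-x^*$ and $v-x^*$ with $\gamma=q+1$. As $\Lambda$ is affine,
\begin{align}
P(x')&\ge P(x)+\eta\big(\Lambda(v)-\Lambda(x)\big)-\frac{\eta}{K}\|x-x^*\|^q+c_0\eta^{q+1}\notag\\
&\ge P(x)-2\eta\Lambda(x)+c_0\eta^{q+1}&&\triangleright\text{ by \eqref{eq.leak}}\notag\\
&\ge(1-2\eta)P(x)+c_0\eta^{q+1}.\label{eq.step}
\end{align}
The last expression is below $P(x)$ only if $\eta<(2P(x)/c_0)^{1/q}$. Therefore
\[
P(x')\ge P(x)-2(2/c_0)^{1/q}P(x)^{1+1/q}.
\]
Next we show that $P(x')\ge\theta P(x)$ for a constant $\theta>0$. There are two cases.
\begin{enumerate}
\item If $\eta\le\frac14$, then \eqref{eq.step} gives $P(x')\ge P(x)/2$.
\item If $\eta\ge\frac14$, then $x'\ne x^*$. Indeed, suppose that $x'=x^*$. If $\eta=1$, then $v=x^*$. If $\eta<1$, then $\Lambda(x)=\Lambda(v)=0$, so $x=x^*$ by \eqref{eq.leak}, and again $v=x^*$. This contradicts $x^*\notin\cA$. The triples $(x,v,\eta)$ with $v\in\lmo(x)$ and $\eta\in[\frac14,1]$ form a compact set. On this set $P(x')$ therefore has a positive minimum, while $P(x)$ is bounded.
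\end{enumerate}
The theorem follows from Lemma~\ref{lem.decay} with $\alpha=1/q$, the bound $P_0\ge\epsilon\|x^{(0)}-x^*\|^{q+1}$, and \eqref{eq.Psub}.
\end{proof}

Rounding the ends of an edge is enough to produce a leak.

\begin{corollary}[A Canon--Cullum bound for all step-sizes]\label{cor.plane}
Let $q>1$ and $p=\frac q{q-1}$. Let $\cA\subseteq\R^2$ be the union of the unit $\ell_p$-circles centered at $(1,0)$ and $(-1,0)$, and let $f(a,b)=\frac12(a^2+(b+2)^2)$. For each $x^{(0)}\neq x^*$ there is $c>0$ such that every run from $x^{(0)}$ satisfies $\subopt_t\ge c(t+1)^{-q}$ for all $t\in\N$.
\end{corollary}
\begin{proof}
Here $x^*=(0,-1)\notin\cA$ and $\Lambda(a,b)=b+1$. At $x=(a,b)\in\cC$ the gradient is $(a,b+2)$, with $|a|\le2$ and $1\le b+2\le3$. By the equality case of H\"older's inequality, every $v\in\lmo(x)$ has
\[
\Lambda(v)=1-\Big(1+\Big|\frac a{b+2}\Big|^q\Big)^{-1/p}\ge c_q|a|^q
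\]
for a constant $c_q>0$. Since $\|x-x^*\|\le|a|+\Lambda(x)$ and $\Lambda(x)\le2$, the leak property holds with exponent $q$. Since $f$ is strongly convex, Theorem~\ref{thm.leak} applies.
\end{proof}

\section{Smooth atomic setting}\label{sec.smooth}

We work under the following assumptions, in which $\Pi_a$ is the orthogonal projection onto the tangent space of $\cA$ at $a$.
\begin{enumerate}
\item[B1.] \emph{Smoothness.} The set $\cA$ is a compact $C^2$ submanifold of $\R^d$ without boundary, and $f$ is $C^2$ near $x^*$.
\item[B2.] \emph{Strict complementarity.} The point $x^*$ lies in the relative interior of $\cF$, and there is $\kappa>0$ with $\Lambda(a)\ge\kappa\dist(a,\cA^*)^2$ for all $a\in\cA$.
\item[B3.] \emph{Tilt.} There is $\tau>0$ with $\|\Pi_a\nabla f(x)\|\ge\tau\|x-x^*\|$ for all $x\in\cF$ and $a\in\cA^*$.
\end{enumerate}
Each $a\in\cA^*$ minimizes $\Lambda$ on $\cA$, so $\Pi_a\nabla f(x^*)=0$. Assumption B3 says that $a$ stops being stationary as soon as $x$ moves away from $x^*$ within the optimal face.

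\begin{lemma}[Error bounds]\label{lem.error}
Under B1--B3 there is $K>0$ such that, for all $x\in\cC$ and $v\in\lmo(x)$,
\begin{gather}
\dist(x,\cF)^2\le\Lambda(x)/\kappa,\qquad\dist(v,\cA^*)\le(L/\kappa)\|x-x^*\|,\label{eq.dist}\\
\|x-x^*\|\le K\big(\dist(x,\cF)+\dist(v,\cA^*)\big),\label{eq.tilt}\\
\|x-x^*\|^2\le K\subopt(x).\label{eq.qg}
\end{gather}
In particular, the leak property holds with $q=2$.
\end{lemma}
\begin{proof}
Let $\bar x\in\cF$ and $\bar v\in\cA^*$ be nearest to $x$ and $v$. The convex function $\dist(\cdot,\cF)^2-\Lambda/\kappa$ is nonpositive on $\cA$, and hence on $\cC$. Moreover, $\langle\nabla f(x),v-\bar v\rangle\le0$ gives
\[
\kappa\|v-\bar v\|^2\le\Lambda(v)\le\langle\nabla f(x^*)-\nabla f(x),v-\bar v\rangle\le L\|x-x^*\|\,\|v-\bar v\| .
\]
This proves \eqref{eq.dist}.

Since $v$ minimizes $\langle\nabla f(x),\cdot\rangle$ on a manifold without boundary, $\Pi_v\nabla f(x)=0$. By B1, the map $(a,y)\mapsto\Pi_a\nabla f(y)$ is Lipschitz on $\cA\times\cC$, say with constant $L'$. Thus
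\[
\tau\|\bar x-x^*\|\le\|\Pi_{\bar v}\nabla f(\bar x)-\Pi_v\nabla f(x)\|\le L'\big(\|x-\bar x\|+\|v-\bar v\|\big),
\]
which gives \eqref{eq.tilt}. Together with \eqref{eq.dist} and B2, this yields the leak property.

Finally, B3 and the standard inequality $\|\nabla f(x)-\nabla f(x^*)\|^2\le2LD_f(x,x^*)$ give
\[
\tau\|\bar x-x^*\|\le\|\nabla f(\bar x)-\nabla f(x^*)\|\le L\|x-\bar x\|+\sqrt{2LD_f(x,x^*)} .
\]
Both $\kappa\|x-\bar x\|^2$ and $D_f(x,x^*)$ are at most $\subopt(x)$, so \eqref{eq.qg} follows.
\end{proof}

Call $g\colon\N\to\R_{\ge2}$ \emph{admissible} if $g$ is non-decreasing, the step-sizes \eqref{eq.g} are non-increasing, $g(t)=o(t)$, and $g\not\equiv2$. The first two conditions are Assumptions A1 and A2 of \cite{WPP25b}. The constants $\ell>2$ and the function $2+\log(t+1)$ are admissible.

\begin{theorem}[Instance optimality]\label{thm.main}
Suppose that B1--B3 hold, that $x^*\notin\cA$, and that $x^{(0)}\ne x^*$.
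\begin{enumerate}
\item[(a)] There is $c>0$, depending only on $(\cA,f)$, such that every run satisfies
\[
\subopt_t\ge c\,\big(t+\|x^{(0)}-x^*\|^{-3/2}\big)^{-2}\qquad\text{for all }t\in\N .
\]
\item[(b)] If $\eta_t=\frac{g(t)}{t+g(t)}$ with $g$ admissible, then $\subopt_t=\Theta(\eta_t^2)$. In particular, $\eta_t=\frac\ell{t+\ell}$ with $\ell>2$ attains the bound in (a) up to a constant factor.
\item[(c)] If $\eta_t=\frac2{t+2}$, then $\subopt_t=\Omega(t^{-2}\log t)$.
\item[(d)] With line-search or short-step, $\limsup_{t\to\infty}t\cdot\subopt_t>0$.
\end{enumerate}
\end{theorem}

The upper bound in (b) separates the fast motion along the face from the slow motion across it. This splitting is the primal form of the $\mathcal{VU}$-decomposition \cite{LOS00}, and a similar separation is used for subgradient methods in \cite{DDJ21}. Part (d) follows the idea of Canon and Cullum \cite{CC68}.

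\begin{proof}
Part (a) follows from Lemma~\ref{lem.error} and Theorem~\ref{thm.leak}. From the proof of that theorem we retain that every run satisfies
\begin{equation}\label{eq.P}
0<P_t=\cO(\subopt_t),\qquad P_{t+1}\ge(1-2\eta_t)P_t+c_0\eta_t^3 .
\end{equation}
For the remaining parts, translate so that $x^*=0$.

\medskip\noindent\emph{Part (b), lower bound.}
Choose $S$ with $\eta_S\le\frac12$, and then $c\in\,]0,c_0/2]$ with $P_S\ge c\eta_S^2$. If $t\ge S$ and $P_t\ge c\eta_t^2$, then \eqref{eq.P} gives $P_{t+1}\ge c\eta_t^2\ge c\eta_{t+1}^2$. Hence $\subopt_t=\Omega(\eta_t^2)$.

\medskip\noindent\emph{Part (b), upper bound.}
By \eqref{eq.identity}, $\subopt_{t+1}\le(1-\eta_t)\subopt_t+LD^2\eta_t^2/2$. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, we get $\subopt_t\to0$. By \eqref{eq.qg}, $x^{(t)}\to0$.

Let $H=\nabla^2f(0)$ and $|x|=\langle Hx,x\rangle^{1/2}$. By B2, the face $\cF$ contains a neighborhood of $0$ in $\cV$. Since $\Lambda$ vanishes on $\cV$, \eqref{eq.qg} shows that $|\cdot|$ is a norm on $\cV$. Fix $\rho>0$ with $\{y\in\cV:|y|\le\rho\}\subseteq\cF$. Every vector splits uniquely and linearly as $y+z$ with $y\in\cV$ and $Hz\perp\cV$.

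Dropping the index $t$, write $x=y+z$ and $v=y_v+z_v$, let $\bar v\in\cA^*$ be nearest to $v$, and set
\[
\Psi:=\Lambda(x)+\tfrac12|z|^2 .
\]
The $z$-component vanishes on $\cV\supseteq\cF$, so \eqref{eq.dist} gives, as $t\to\infty$,
\begin{equation}\label{eq.sizes}
\|x\|^2=\cO(\Psi+|y|^2),\qquad\|z_v\|=\cO(\|v-\bar v\|)=\cO(\|x\|).
\end{equation}
Also, $\nabla f(x)=\nabla f(0)+Hy+Hz+\xi$ with $\|\xi\|=o(\|x\|)$. Fix $\epsilon>0$ such that $2/g(t)\le1-2\epsilon$ for all large $t$. We compare $v$ with two points of $\cF$.
\begin{enumerate}
\item The inequality $\langle\nabla f(x),v-\bar v\rangle\le0$ reads
\[
\Lambda(v)+\langle Hz,z_v\rangle\le-\langle Hy+\xi,v-\bar v\rangle=\cO(|y|\,\|x\|)+o(\|x\|^2).
\]
Expanding the square in $\Psi_{t+1}$ gives
\[
\Psi_{t+1}\le(1-\eta_t)\Psi_t+\eta_t\big(\Lambda(v)+\langle Hz,z_v\rangle\big)+\cO(\eta_t^2\|x\|^2).
\]
By \eqref{eq.sizes} and Young's inequality, there is $N>0$ such that, for all large $t$,
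\begin{equation}\label{eq.slow}
\Psi_{t+1}\le\big(1-(1-\epsilon)\eta_t\big)\Psi_t+\epsilon N\eta_t|y_t|^2 .
\end{equation}
\item Let $y^-=-\rho y/|y|\in\cF$, with $y^-=0$ if $y=0$. The inequality $\langle\nabla f(x),v-y^-\rangle\le0$ reads
\[
\langle Hy,y_v\rangle\le-\rho|y|-\Lambda(v)-\langle Hz,z_v\rangle-\langle\xi,v-y^-\rangle\le-\rho|y|+o(\|x\|).
\]
Expanding $|(1-\eta_t)y+\eta_ty_v|^2$ and using \eqref{eq.sizes}, we find for all large $t$ that
\begin{equation}\label{eq.fast}
|y_{t+1}|^2\le|y_t|^2-\rho\eta_t|y_t|+\eta_t\big(o(1)\sqrt{\Psi_t}+\cO(\eta_t)\big).
\end{equation}
\end{enumerate}
For a large index $S$, put $\mu_t=\rho\eta_t/(2\eta_S)$. Then $\rho\eta_t\le\mu_t\le\rho/2$ for $t\ge S$. Since $g$ is non-decreasing, $1/\eta_{t+1}-1/\eta_t\le1/g(t)$, and so
\begin{equation}\label{eq.mu}
\mu_{t+1}^2\ge\big(1-2\eta_t/g(t)\big)\mu_t^2\ge\big(1-(1-2\epsilon)\eta_t\big)\mu_t^2 .
\end{equation}
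We prove by induction that $|y_t|\le\mu_t$ and $\Psi_t\le N\mu_t^2$ for all $t\ge S$. This holds at $t=S$ if $S$ is large, because $x^{(S)}\to0$ and $\mu_S=\rho/2$. Suppose that it holds at $t$. Then \eqref{eq.slow} and \eqref{eq.mu} give $\Psi_{t+1}\le N\mu_{t+1}^2$. The last bracket in \eqref{eq.fast} is at most $(o(1)\sqrt N+\cO(\eta_S))\mu_t$, which is at most $\rho\mu_t/2$ if $S$ is large. The convex function $s\mapsto s^2-\rho\eta_ts$ attains its maximum over $[0,\mu_t]$ at $\mu_t$. Hence
\[
|y_{t+1}|^2\le\mu_t^2-\tfrac\rho2\eta_t\mu_t\le(1-\eta_t)\mu_t^2\le\mu_{t+1}^2 .
\]
This completes the induction. By \eqref{eq.sizes}, $\subopt_t\le\Lambda_t+\frac L2\|x^{(t)}\|^2=\cO(\eta_t^2)$.

\medskip\noindent\emph{Part (c).}
In every run, $\eta_t(v^{(t)}-x^*)=(x^{(t+1)}-x^*)-(1-\eta_t)(x^{(t)}-x^*)$, so
\begin{equation}\label{eq.osc}
\eta_t\dist(x^*,\cA)\le\|x^{(t)}-x^*\|+\|x^{(t+1)}-x^*\| .
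\end{equation}
For $\eta_t=\frac2{t+2}$ and $t\ge1$ we have $x^{(t)}=\frac2{t(t+1)}\sum_{s<t}(s+1)v^{(s)}$. Put $e_s=\sqrt{s+1}\,\dist(v^{(s)},\cA^*)$. By \eqref{eq.tilt} and the convexity of $\dist(\cdot,\cF)$,
\[
\sqrt{t+1}\,\|x^{(t)}\|\le K\Big(e_t+\frac2t\sum_{s<t}e_s\Big).
\]
Hardy's inequality $\sum_{t=1}^{T}(\frac1t\sum_{s<t}e_s)^2\le4\sum_{s<T}e_s^2$ and B2 now yield
\[
\sum_{t=1}^{T-1}(t+1)\|x^{(t)}\|^2\le25K^2\sum_{s<T}e_s^2\le\frac{25K^2}{\kappa}\cdot\frac{T(T+1)}2\,\Lambda_T .
\]
The left-hand side is $\Omega(\log T)$ by \eqref{eq.osc}, and $\Lambda_T\le\subopt_T$.

\medskip\noindent\emph{Part (d).}
Consider any run with $x^{(t)}\to0$. By \eqref{eq.dist}, $v^{(t)}-x^{(t)}$ approaches the compact set $\cA^*\subseteq\cV\setminus\{0\}$, on which $|\cdot|$ is positive. Since $f$ is $C^2$ near $0$,
\begin{equation}\label{eq.curv}
D_f(x^{(t)},x^{(t+1)})=\Theta(\eta_t^2)\qquad\text{and}\qquad D_f(x^{(t+1)},x^{(t)})=\Theta(\eta_t^2).
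\end{equation}
Now suppose that $t\cdot\subopt_t\to0$ under line-search or short-step. Both rules ensure that $\langle\nabla f(x^{(t+1)}),x^{(t)}-x^{(t+1)}\rangle\ge0$, so \eqref{eq.curv} gives $\subopt_t-\subopt_{t+1}=\Omega(\eta_t^2)$. By the Cauchy--Schwarz inequality,
\[
\sum_{s=t}^{2t-1}\eta_s=\cO\big(\sqrt{t\cdot\subopt_t}\big)\to0 .
\]
Thus $\sum_{s<t}\eta_s=o(\log t)$. Then \eqref{eq.P} gives $\subopt_t\ge t^{-o(1)}$, a contradiction.
\end{proof}

The growth properties do not detect the acceleration in Theorem~\ref{thm.main}.

\begin{proposition}[Growth settings]\label{prop.growth}
Suppose that B1--B3 hold. If $\cF=\{x^*\}$, then strong $(M,1)$-growth holds for some $M$. If $x^*\notin\cA$, then weak $(M,r)$-growth fails for all $M>0$ and $r\in\,]0,1]$.
\end{proposition}
\begin{proof}
The first claim is essentially the argument of Garber \cite{Garber23} for rank-one solutions. If $\cF=\{x^*\}$, then \eqref{eq.dist} gives $\|v-x\|^2\le(1+L/\kappa)^2\Lambda(x)/\kappa$. Since $\Lambda\le\gap$, we can take $M=L(1+L/\kappa)^2/\kappa$.

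Let $x^*\notin\cA$. Then $\cC\neq\{x^*\}$, so the leak property yields an atom $a$ with $\Lambda(a)>0$. Put $x_s=x^*+s(a-x^*)$. Then $\subopt(x_s)\ge s\Lambda(a)$. Also $\gap(x_s)=\cO(s)$, because $\gap$ is Lipschitz on $\cC$ and vanishes at $x^*$. For $v\in\lmo(x_s)$,
\[
D_f(v,x_s)=f(v)-f(x_s)+\gap(x_s)\ge\subopt(v)\ge\dist(x^*,\cA)^2/K .
\]
Weak growth with $\eta=1$ would thus imply $s^{1-r}=\cO(s)$ as $s\downarrow0$, which is false.
\end{proof}

The two cases make conflicting demands on an open-loop rule. The next proof uses the two elementary mechanisms found in \cite{Braun22,Harks26}: oscillation, and the weight retained by old iterates.

\begin{corollary}[Price of a default rule]\label{cor.price}
Take two instances satisfying B1--B3, the first with $x^*\notin\cA$ and the second with $\cF=\{x^*\}$. Use the same step-sizes on both, and suppose that the second run never lands on its minimizer. Let $g$ be admissible and $G(t)=\sum_{s=1}^tg(s)/s$. If the first run has error $\cO(g(t)^2/t^2)$, then the second has error at least $e^{-\cO(G(t))}$. The rule \eqref{eq.g} has errors $\cO(g(t)^2/t^2)$ and $e^{-\Omega(G(t))}$, respectively.
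\end{corollary}
\begin{proof}
On the first instance, \eqref{eq.qg} and \eqref{eq.osc} force $\eta_t=\cO(g(t)/t)$. On the second, $\subopt_t\ge\Lambda_t\ge\Lambda_S\prod_{s=S}^{t-1}(1-\eta_s)$, and $\Lambda_S>0$ for every $S$. This proves the lower bound. For the rule \eqref{eq.g}, use Theorem~\ref{thm.main}(b) on the first instance. On the second, \eqref{eq.identity} and strong $(M,1)$-growth give $\subopt_{t+1}\le(1-\eta_t/2)\subopt_t$ once $M\eta_t\le1$.
\end{proof}

\section{Low-rank setting}\label{sec.lowrank}

Let $m,n\ge2$ and $\beta>0$. The nuclear norm ball $\cC=\{X\in\R^{m\times n}:\|X\|_\nuc\le\beta\}$ has the atoms
\[
\cA=\{\beta uw^\top:\|u\|=\|w\|=1\}.
\]
They form a compact smooth manifold of dimension $m+n-2$. For $a=\beta uw^\top$ and $E\in\R^{m\times n}$,
\begin{equation}\label{eq.normal}
\Pi_aE=0\iff Ew\in\R u\ \text{ and }\ E^\top u\in\R w .
\end{equation}

\begin{lemma}[Optimal face]\label{lem.face}
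Let $X^*$ be a minimizer with $Y:=-\nabla f(X^*)\ne0$, and let $k$ be the multiplicity of the largest singular value of $Y$. Then $\cA^*$ is a smooth manifold of dimension $k-1$, and $\dim\cV=k(k+1)/2-1$. Assumption B2 holds if and only if $X^*$ has rank $k$.
\end{lemma}
\begin{proof}
Let the columns of $U$ and $W$ be $k$ leading pairs of singular vectors of $Y$. Let $\delta=\sigma_1(Y)-\sigma_{k+1}(Y)>0$, where a missing singular value counts as $0$. The top eigenspace of $\widehat Y=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ is $\{(Uz,Wz):z\in\R^k\}$, and its spectral gap is at least $\delta$.

For $a=\beta uw^\top$, put $e=(u,w)/\sqrt2$. Let $\bar e=(\bar u,\bar w)/\sqrt2$ be a nearest unit vector in the top eigenspace. Then
\[
\Lambda(a)=\beta\big(\sigma_1(Y)-e^\top\widehat Ye\big)\ge\frac{\beta\delta}2\|e-\bar e\|^2\ge\frac\delta{8\beta}\|a-\beta\bar u\bar w^\top\|^2 .
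\]
Hence $\cA^*=\{\beta Uzz^\top W^\top:\|z\|=1\}$, and the inequality in B2 holds. Moreover, $\cF=\{\beta USW^\top:S\succeq0,\ \operatorname{tr}S=1\}$. The relative interior of this set consists of its matrices of rank $k$.
\end{proof}

\subsection{Generic objectives}

Fix a convex $C^2$ function $f_0$ on $\R^{m\times n}$ with Lipschitz gradient, for instance $f_0=0$. Consider
\[
f(X)=f_0(X)+\tfrac12\langle X,QX\rangle-\langle B,X\rangle,
\]
where $Q$ is a symmetric positive definite operator on $\R^{m\times n}$ and $B\in\R^{m\times n}$.

\begin{theorem}[Generic instance optimality]\label{thm.generic}
For Lebesgue-almost every $(Q,B)$ the following holds. If the minimizer $X^*$ satisfies $\|X^*\|_\nuc=\beta$ and its rank $k$ satisfies $k(k+3)/2<m+n$, then B1--B3 hold. Consequently, Theorem~\ref{thm.main} applies if $k\ge2$, and strong $(M,1)$-growth holds if $k=1$.
\end{theorem}
\begin{proof}
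Assumption B1 is clear. Put $Y=-\nabla f(X^*)$ and $\Xi=X^*+Y$. By optimality, $X^*$ is the Euclidean projection of $\Xi$ onto $\cC$, and
\[
B=\nabla f_0(X^*)+QX^*+\Xi-X^* .
\]
So $(Q,B)$ is a locally Lipschitz function of $(Q,\Xi)$. Such a function maps null sets to null sets. It therefore suffices to show that the exceptional pairs $(Q,\Xi)$ form a null set. The boundary of $\cC$ is null, so we may assume that $\Xi\notin\cC$.

\emph{Assumption B2.} Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Xi$. Those of $X^*$ and $Y$ are $(s_i-\lambda)_+$ and $\min\{s_i,\lambda\}$, where $\lambda>0$ solves $\sum_i(s_i-\lambda)_+=\beta$. By Lemma~\ref{lem.face}, B2 fails only if $\lambda=s_j$ for some $j$, that is, if $\sum_i(s_i-s_j)_+=\beta$. Each ray from the origin contains finitely many such $\Xi$, so they form a null set.

\emph{Assumption B3.} Fix $\Xi$ such that B2 holds and $k(k+3)/2<m+n$. This fixes $X^*$, $\cF$, $\cV$, and $\cA^*$ independently of $Q$. If $k=1$, then B3 is trivial. Otherwise, suppose that B3 fails. Then there are $a_j\in\cA^*$ and $X_j\in\cF\setminus\{X^*\}$ with
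\[
\frac{\|\Pi_{a_j}(\nabla f(X_j)-\nabla f(X^*))\|}{\|X_j-X^*\|}\to0 .
\]
Pass to a subsequence along which $a_j$, $X_j$, and the direction of $X_j-X^*$ converge. We obtain $a\in\cA^*$ and $Z\in\cV\setminus\{0\}$ with
\begin{equation}\label{eq.bad}
\Pi_a\big(QZ+\phi(Z)\big)=0 .
\end{equation}
Here $\phi(Z)=\nabla^2f_0(X^*)Z$ if $X_j\to X^*$, and $\phi(Z)=\nabla f_0(X^*+Z)-\nabla f_0(X^*)$ otherwise. Both choices of $\phi$ are $C^1$ and do not depend on $Q$.

For $Z\ne0$, the map $Q\mapsto QZ$ from symmetric operators to $\R^{m\times n}$ is onto. For either $\phi$, the solutions $(a,Z,Q)$ of \eqref{eq.bad} therefore form a $C^1$ manifold of codimension $m+n-2$. The pair $(a,Z)$ ranges over a manifold of dimension $k(k+3)/2-2<m+n-2$. So the solution manifold has smaller dimension than the space of operators $Q$, and its projection to that space is null.

The exceptional pairs $(Q,\Xi)$ lie in the projection of a Borel set, which is Lebesgue measurable. Fubini's theorem finishes the proof.
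\end{proof}

For matrices of the size used in \cite{WPP25b}, namely $943\times1682$, the theorem covers all ranks up to $70$. If $m>n(n+1)/2$, it covers every rank.

\begin{remark}[Exceptional instances exist]
Let $\beta=1$ and $f(X)=\frac12\|X-A\|^2$, where $A$ is an orthogonal projector of rank two. Then $X^*=A/2$, and B1 and B2 hold. From $X^{(0)}=0$, the steps $1$ and $\frac12$ reach $X^*$. So B3 cannot be dropped from Theorem~\ref{thm.main}, and ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm.generic}.
\end{remark}

\subsection{Collaborative filtering}

In collaborative filtering the Hessian is singular and is fixed by the set $\cI$ of observed entries. Only the data can be generic. Let $\R^\cI$ be the space of matrices supported on $\cI$, let $P_\cI$ be the projection onto it, and consider
\begin{equation}\label{eq.cf}
f(X)=\tfrac12\|P_\cI X-A\|^2,\qquad A\in\R^\cI .
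\end{equation}
For $X$ of rank $k$, let $\cT_X$ be the tangent space at $X$ to the manifold of rank-$k$ matrices. Call $X$ \emph{identifiable} if $P_\cI$ is injective on $\cT_X$. This is the usual condition in matrix completion \cite{CR09}. An \emph{induced matching} of size $N$ consists of rows $i_1,\dots,i_N$ and columns $j_1,\dots,j_N$ such that $(i_l,j_{l'})\in\cI$ exactly when $l=l'$. A uniformly random pattern of fixed density in $]0,1[$ contains one of any fixed size, with probability tending to one as $m,n\to\infty$.

\begin{theorem}[Matrix completion]\label{thm.completion}
Let $k\ge2$, and suppose that $\cI$ contains an induced matching of size $(k+1)^2$. For almost every $A\in\R^\cI$ the following holds. If the minimizer $X^*$ of \eqref{eq.cf} over $\cC$ is unique, has rank $k$, is identifiable, and has $f(X^*)>0$, then B1--B3 hold and Theorem~\ref{thm.main} applies.
\end{theorem}
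\begin{proof}
All sets below are semialgebraic. We use two standard facts \cite{BCR98}: semialgebraic maps do not increase dimension, and a family of $e$-dimensional fibers over a $b$-dimensional base has dimension $b+e$. Put $Y=-\nabla f(X^*)=A-P_\cI X^*\neq0$. Assumption B1 is clear.

\emph{Assumption B2.} This step is a known type of genericity argument; compare \cite{BDL11}. Consider the pairs $(Y',M)$ such that $Y'\in\R^\cI$ and $M$ lies in the face of $P_\cI\cC$ on which $\langle Y',\cdot\rangle$ is maximal. The map $(Y',M)\mapsto Y'+M$ is a bijection onto $\R^\cI$, because $M$ is the projection of $Y'+M$ onto $P_\cI\cC$. So the pairs form a set of dimension $|\cI|$. Requiring $M$ to lie on the relative boundary of its face lowers the dimension of every fiber.

Hence, for almost every $A$, the point $P_\cI X^*$ lies in the relative interior of $P_\cI\cF$. That set is the image of the relative interior of $\cF$, which therefore contains a minimizer. By uniqueness this minimizer is $X^*$, and Lemma~\ref{lem.face} gives B2.

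\emph{Assumption B3.} Suppose that B2 holds and B3 fails. Since $f$ is quadratic, $\Pi_aP_\cI Z=0$ for some $a\in\cA^*$ and $Z\in\cV\setminus\{0\}$. Take any factorization $X^*=UW^\top$ with $U\in\R^{m\times k}$ and $W\in\R^{n\times k}$. The row and column spaces of $a$ and $Z$ lie in those of $X^*$. By \eqref{eq.normal}, there are $S\in\R^{k\times k}\setminus\{0\}$, $z\in\R^k\setminus\{0\}$, and $z'\in\R^k$ with $P_\cI(USW^\top)Wz=Uz'$. In terms of the rows $u_i$ of $U$ and $w_j$ of $W$, this reads
\begin{equation}\label{eq.rows}
\sum_{j:(i,j)\in\cI}(u_i^\top Sw_j)(w_j^\top z)=u_i^\top z'\qquad\text{for }i=1,\dots,m .
\end{equation}
Let $\mathcal B$ be the set of rank-$k$ matrices $UW^\top$ for which such a triple $(S,z,z')$ exists. Membership does not depend on the factorization, and $\mathcal B$ is a cone.

Fix $(S,z,z')$, and fix all rows of $U$ and $W$ outside the matching. Equation $i_l$ of \eqref{eq.rows} then involves only the variables $(u_{i_l},w_{j_l})$. It is a nontrivial polynomial equation, because its cubic part $(u_{i_l}^\top Sw_{j_l})(w_{j_l}^\top z)$ is nonzero. So for fixed $(S,z,z')$, the solutions $(U,W)$ have codimension at least $(k+1)^2$. The triple has only $k^2+2k$ parameters. Hence the factorizations of matrices in $\mathcal B$ form a set of dimension less than $k(m+n)$.

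Each matrix has a $k^2$-dimensional set of factorizations. Therefore $\dim\mathcal B\le\nu-1$, where $\nu:=k(m+n-k)=\dim\cT_X$. The matrices of $\mathcal B$ with nuclear norm $\beta$ form a set of dimension at most $\nu-2$.

Finally, optimality of $X^*$ forces the projection of $Y$ onto $\cT_{X^*}$ to be a multiple of $\bar U\bar W^\top$, where $\bar U\Sigma\bar W^\top$ is the compact singular value decomposition of $X^*$. If $X^*$ is identifiable, then this projection maps $\R^\cI$ onto $\cT_{X^*}$. So $Y$ lies in a subspace of dimension $|\cI|-\nu+1$ determined by $X^*$. The exceptional data $A=P_\cI X^*+Y$ thus lie in a set of dimension at most $(\nu-2)+(|\cI|-\nu+1)<|\cI|$.
\end{proof}

The experiments in \cite{WPP25b} use the Huber loss, which equals $s^2/2$ for $|s|\le1$. Here is an explicit instance of that model.

\begin{remark}[A $5\times5$ example]\label{rem.example}
Let $\theta_i=2\pi i/5$ and $J_{ij}=\frac25\cos(\theta_i-\theta_j)$, so that $J$ is an orthogonal projector of rank two. Observe the off-diagonal entries of $J$, and let $\beta=\frac12$. All residuals on $\cC$ are at most $\frac9{10}$ in absolute value. So near $\cC$ the Huber objective agrees with \eqref{eq.cf}, up to scaling.

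At $X^*=J/4$ we have $Y=\frac34(J-\frac25I)$, with singular values $\frac9{20},\frac9{20},\frac3{10},\frac3{10},\frac3{10}$. Thus $X^*$ is optimal and B2 holds with $k=2$. Up to scaling, a nonzero $Z\in\cV$ has entries $\cos(\theta_i+\theta_j-\alpha)$, and an atom of $\cA^*$ is $uu^\top$ with $u_i=\cos(\theta_i-\zeta)$. The vector $Zu$ lies in the range of $J$, and
\[
\big((P_\cI Z)u\big)_i=(Zu)_i-\tfrac12\cos(\theta_i-\alpha+\zeta)-\tfrac12\cos(3\theta_i-\alpha-\zeta).
\]
The middle term also gives a vector in the range of $J$. The last term gives a nonzero vector orthogonal to that range. By \eqref{eq.normal} and compactness, B3 holds.
\end{remark}

\begin{remark}[Growth settings of collaborative filtering]
Proposition~\ref{prop.growth} answers the question of \cite[Remark~5.1]{WPP25b} for instances satisfying B1--B3. Strong $(M,1)$-growth holds when the solution has rank one. For higher rank, as in Remark~\ref{rem.example}, no growth property with $r>0$ holds.

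In the second case, take $\eta_t=\frac\ell{t+\ell}$ with $\ell>2$. Summing \eqref{eq.identity} and using \eqref{eq.curv} shows that the mean of $\gap_t$ over $T\le t<2T$ is $\Theta(T^{-1})$, although $\subopt_t=\Theta(t^{-2})$. This is consistent with \cite{WPP25b}, where all measures accelerate for the smaller radius and only $\subopt_t$ does for the larger one. We have not checked B1--B3 on that dataset.
\end{remark}

\section{Strong growth setting}\label{sec.strong}

Under strong $(M,r)$-growth with $r<1$, the rule $\frac\ell{t+\ell}$ with an integer $\ell>\frac1{1-r}$ has error $\cO(t^{-1/(1-r)})$ \cite[Theorem~3.4]{WPP25a}. The log-adaptive rule has this error up to logarithmic factors \cite[Theorem~3.2]{WPP25b}. The blueprint shows that no step-sizes improve the exponent. In this setting the oracle's answers approach $x^*$, so the affine part of the potential is a coordinate other than the height.

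\begin{theorem}[Strong $(M,r)$-growth]\label{thm.strong}
Let $r\in\,]0,1[$. Put $w(s)=s^r$ for $s\ge0$ and $w(s)=\frac12|s|^r$ for $s<0$, and let
\[
\cA=\{(\pm w(s),s,s^2):s\in[-1,1]\},\qquad f(a,b,z)=\tfrac12\big(a^2+\delta b^2+(z+1)^2\big).
\]
If $\delta>0$ is small enough in terms of $r$, then strong $(390,r)$-growth holds. Moreover, for each $x^{(0)}$ with positive second coordinate there is $c>0$ such that every run from $x^{(0)}$ satisfies
\[
\subopt_t\ge c\,(t+1)^{-\frac1{1-r}}\qquad\text{for all }t\in\N .
\]
\end{theorem}
\begin{proof}
Let $\delta\le\frac1{12}$. The constants $c_1,c_2,\epsilon>0$ below depend only on $r$. Every $x=(a,b,z)\in\cC$ satisfies $|a|\le z^{r/2}$ and $b^2\le z\le1$, since these convex constraints hold on $\cA$. In particular, $x^*=0$ and $\|x\|^2\le3z^r$.

\emph{The oracle.} Put $\hat a=|a|/(1+z)$ and $\hat b=\delta b/(1+z)$. Each $v\in\lmo(x)$ has the form $(\pm w(s),s,s^2)$, where $s$ maximizes
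\[
\psi(s)=\hat a\,w(s)-\hat b\,s-s^2
\]
over $[-1,1]$. Let $N=\max\{\hat a^{1/(2-r)},|\hat b|\}$. Test $\psi$ at $-\hat b/2$, and at a point $s'$ with $|s'|=(\hat a/4)^{1/(2-r)}$ and $\hat bs'\le0$. This gives the first inequality in
\[
N^2/16\le\psi(s)\le N^{2-r}|s|^r+N|s|-s^2 .
\]
It follows that
\begin{equation}\label{eq.s}
c_1N\le|s|\le2N\qquad\text{and}\qquad\psi(s)\ge s^2/64 .
\end{equation}
If $s<0$, then $\psi(s)\ge\psi(-s)$ gives $\hat aw(s)\le2\hat b|s|$, and so $0\le\psi(s)\le3\hat b|s|-s^2$. Thus
\begin{equation}\label{eq.neg}
s<0\quad\Longrightarrow\quad b>0\ \text{ and }\ |s|\le3\delta b .
\end{equation}

\emph{Strong growth.} By \eqref{eq.s},
\[
\gap(x)=a^2+\delta b^2+(1+z)\big(z+\psi(s)\big)\ge z+s^2/64 .
\]
Hence $\|v-x\|^2\le6z^r+6|s|^{2r}\le390\,\gap(x)^r$. Since $\nabla f$ is $1$-Lipschitz, strong $(390,r)$-growth follows.

\emph{The potential.} Let $\gamma=1+\frac{1-r}{2-r}$. Then
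\begin{equation}\label{eq.exponents}
(2-r)(\gamma-1)=1-r\qquad\text{and}\qquad1-r\gamma=2(1-r)(\gamma-1)>0 .
\end{equation}
By \eqref{eq.s}, $|a|\le2(|s|/c_1)^{2-r}$. Since also $w(s)\le|s|^r$ and $|s|^{2-r}\le|s|^r$, there is $\epsilon\in\,]0,1]$ with
\[
\epsilon(\gamma+1)|a|^{\gamma-1}\big(|a|+w(s)\big)\le|s| .
\]
Define $P(x)=b+\epsilon|a|^\gamma$, and let $x'=(1-\eta)x+\eta v$. Lemma~\ref{lem.overshoot}, applied to the first coordinate, gives
\[
P(x')\ge P(x)-\eta b+\eta(s-|s|)+\epsilon\big(\eta|s|^r/4\big)^\gamma .
\]
Suppose that $P(x)>0$. There are two cases.
\begin{enumerate}
\item If $b\le0$, then $s\ge0$ by \eqref{eq.neg}, and $P(x')\ge P(x)$.
\item If $b>0$, then $b\le P(x)$. By \eqref{eq.s} and \eqref{eq.neg}, we have $|s|\ge c_1\delta b/2$ and $s-|s|\ge-6\delta b$. So
\begin{equation}\label{eq.stepb}
P(x')\ge P(x)-(1+6\delta)\eta b+c_2\eta^\gamma(\delta b)^{r\gamma}.
\end{equation}
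As $r\gamma<1$, we may take $\delta$ so small that $c_22^{-\gamma}\delta^{r\gamma}\ge7\delta$. Then \eqref{eq.stepb} gives $P(x')\ge P(x)-\frac34b$ for $\eta\le\frac12$, and $P(x')\ge P(x)-(1-\delta)b$ for $\eta\ge\frac12$. Either way, $P(x')\ge\delta P(x)$.

By \eqref{eq.exponents}, there is $K=K(r,\delta)$ such that the right-hand side of \eqref{eq.stepb} is below $P(x)$ only if $\eta\le Kb^{2(1-r)}$. Hence $P(x')\ge P(x)-2KP(x)^{1+2(1-r)}$.
\end{enumerate}
Since $P_0>0$, Lemma~\ref{lem.decay} with $\alpha=2(1-r)$ gives $P_t\ge c'(t+1)^{-1/(2(1-r))}$, where $c'>0$ does not depend on the run. Finally, $\subopt(x)\ge\frac12a^2+z\ge\frac12(a^2+b^2)\ge P(x)^2/4$.
\end{proof}

\section{Discussion}

On generic problems whose solution has small rank $k\ge2$, the rule $\frac3{t+3}$ is optimal among all step-size rules, up to a factor that depends on the instance. Feedback, restarts, and long steps cannot improve its order of convergence. The linearly convergent methods known for nuclear norm balls and spectrahedra change the direction of the step \cite{AHHL17,DFXY20,Garber25,Garber26}. Theorem~\ref{thm.generic} shows that on nuclear norm balls some such change is necessary. The log-adaptive rule pays a factor of exactly $\Theta(\log^2t)$ on these problems. By Corollary~\ref{cor.price}, any open-loop rule with superpolynomial convergence at rank one must pay an unbounded factor.

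Two restrictions remain. The dimension count for B3 stops at ranks of about $\sqrt{2(m+n)}$, and we do not know whether the lower bound holds generically beyond that range. Also, the set in Theorem~\ref{thm.strong} has flat edges, so the theorem does not decide what step-sizes can achieve on uniformly convex sets, a question raised for open-loop rules in \cite{HRP26}.

\end{document}
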